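\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mb}{\mathbf}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\title{A Short Convergence Proof for Deep Sparse Coding\\ via Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Feng and Zhou showed that a ReLU convolutional neural network of size proportional to $K$ extracts all features of a deep sparse coding model with error $C_1e^{-cK}+C_2\|\bm\varepsilon\|_\infty$, where $\bm\varepsilon$ lists the noise levels. We give a short, self-contained proof. A damped soft thresholding iteration recovers one layer, and its analysis is an induction on a single inequality. The layers are then chained by treating the error in one as noise for the next. The argument needs no optimized weight matrices, restricted isometry constants or products of dictionaries. It also shows that the coherence hypothesis on the product of the dictionaries can be dropped, that the constants are independent of the dimensions, and that the same rate holds for every activation function at bounded distance from ReLU.
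\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) are a standard tool for extracting features from signals and images. Sparse coding offers a setting in which this ability can be stated as a theorem and measured against the size of the network.

In classical sparse coding, one is given a dictionary $\mb D\in\RR^{m\times d}$ and a signal $\mb y\in\RR^m$. The goal is a vector $\mb x$ with $\mb D\mb x\approx\mb y$ whose number of nonzero entries $\|\mb x\|_0$ is small. A popular method alternates gradient steps on $\|\mb y-\mb D\mb x\|_2^2$ with entrywise soft thresholding,
\begin{equation}\label{eq:soft}
\T_\theta(a):=\operatorname{sign}(a)\max\{|a|-\theta,0\}=\sigma(a-\theta)-\sigma(-a-\theta),\qquad\theta\ge0,
\end{equation}
where $\sigma(a)=\max\{a,0\}$ is the ReLU. Gregor and LeCun \cite{GL} unrolled this method into a neural network. Maleki \cite{Mal}, Wang et al.\ \cite{WZ} and Jiao et al.\ \cite{JJL} proved its convergence for incoherent dictionaries, and Chen et al.\ \cite{CLWY} obtained a linear rate for the unrolled version with optimized weights.

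Papyan et al.\ \cite{PRE} connected CNNs with a stack of convolutional sparse coding problems, which they solved one layer after another. Sulam et al.\ \cite{SPRE} instead recovered the deepest code first, from the product of the dictionaries. Li et al.\ \cite{LFZ} studied the following model, which has arbitrary dictionaries and noise in every layer.

\begin{defn}[Deep sparse coding]\label{def:dsc}
Let $\mb D_j\in\RR^{d_{j-1}\times d_j}$, $\lambda_j>0$ and $\varepsilon_j\ge0$ for $j\in[J]:=\{1,\dots,J\}$. Given $\mb x_0:=\mb y\in\RR^{d_0}$, the features $\{\mb x_j\}_{j=1}^J$ solve the problem $DSC_{0,\bm\lambda}^{\bm\varepsilon}(\mb y,\{\mb D_j\})$ if
\[
\|\mb x_{j-1}-\mb D_j\mb x_j\|_2\le\varepsilon_j\quad\text{and}\quad\|\mb x_j\|_0\le\lambda_j,\qquad j\in[J].
\]
\end{defn}

Their main theorem \cite[Theorem 5]{LFZ} says that a CNN recovers all the features at an exponential rate, down to the noise level. The proof multiplies the dictionaries together and recovers $\mb x_J$ by the theorem of Chen et al. It then carries the error to the other layers with restricted isometry constants, and converts matrices into convolutions by the factorization in \cite{FLZ}. A second result \cite[Theorem 6]{LFZ} treats the layers in order by means of a Lipschitz estimate, and its noise term grows exponentially with the depth. CNN bounds of this kind have since been applied to learning functionals \cite{LHFZK}, and a recent exposition of the one-layer iteration \cite{MN} follows \cite{CLWY}. We know of no other proof of the deep theorem.

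{\bf Contributions:} This paper gives a simpler proof, which invokes none of the results above.
\begin{itemize}
\item One inequality for one layer: With the right step size and explicit thresholds, convergence follows in a few lines under the full coherence condition (Lemma~\ref{lem:one}).
\item One argument for both theorems: The lemma holds for every input near the model, so it can be applied to its own output. This proves the main theorem of \cite{LFZ} with one hypothesis fewer, and their second theorem without the growing noise term (Theorem~\ref{thm:main}).
\item General activation functions: The result passes to ReLU-type activations by rescaling, with no second convergence analysis (Corollary~\ref{cor:act}).
\end{itemize}
The individual devices have precedents, which we credit where they are used. What we add is a combination that makes the rest of the machinery unnecessary.

\section{Stable recovery in one layer of the deep sparse feature model}

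This section contains the only convergence estimate of the paper. A matrix is called column-normalized if each of its columns has $\ell_2$ norm one.

\begin{defn}
A matrix $\mb A$ with nonzero columns $\mb a_i$ has mutual coherence
\[
\mu(\mb A):=\max_{i\ne k}\frac{|\mb a_i^\top\mb a_k|}{\|\mb a_i\|_2\|\mb a_k\|_2}.
\]
We put $\mu(\mb A)=0$ if there is only one column, and read $1/0$ as $\infty$.
\end{defn}

\begin{assump}[Uniqueness condition of \cite{LFZ}]\label{as}
For every $j\in[J]$, we have $\lambda_j<\frac12\left(1+\frac1{\mu(\mb D_j)}\right)$. Equivalently,
\[
q_j:=\frac{2\lambda_j\,\mu(\mb D_j)}{1+\mu(\mb D_j)}<1.
\]
\end{assump}

The second form of the condition is the useful one, because $q_j$ is a contraction factor for soft thresholding with step size $1/(1+\mu(\mb D_j))$.

\begin{lem}[Recovery of one layer]\label{lem:one}
Let $\mb D\in\RR^{m\times d}$ be column-normalized with coherence $\mu$, and let $\lambda,R,\delta\ge0$. Put $\eta:=1/(1+\mu)$ and suppose that $q:=2\lambda\eta\mu<1$. Define
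\[
r_k:=q^kR+\frac{2\lambda\delta}{1-q},\qquad\theta_k:=\eta\mu\,r_k+\delta,
\]
and, for $\mb y\in\RR^m$,
\begin{equation}\label{eq:iter}
\mb u^{(0)}:=\mb 0,\qquad\mb u^{(k+1)}:=\T_{\theta_k}\left(\mb u^{(k)}+\eta\mb D^\top(\mb y-\mb D\mb u^{(k)})\right).
\end{equation}
If $\|\mb x\|_0\le\lambda$, $\|\mb x\|_1\le R$ and $\|\mb y-\mb D\mb x\|_2\le\delta$, then $\|\mb u^{(k)}-\mb x\|_1\le r_k$ for all $k\ge0$.
\end{lem}

\begin{proof}
The bound holds for $k=0$. Assume it for $k$, and let $\mb z$ be the argument of $\T_{\theta_k}$ in \eqref{eq:iter}. Then
\[
\mb z-\mb x=(\mb I-\eta\mb D^\top\mb D)(\mb u^{(k)}-\mb x)+\eta\mb D^\top(\mb y-\mb D\mb x).
\]
Since $1-\eta=\eta\mu$, every entry of $\mb I-\eta\mb D^\top\mb D$, on or off the diagonal, has modulus at most $\eta\mu$. The entries of the last term have modulus at most $\delta$ by the Cauchy--Schwarz inequality. Hence $\|\mb z-\mb x\|_\infty\le\theta_k$. It follows that $\T_{\theta_k}(z_i)=0$ wherever $x_i=0$. At the other coordinates, of which there are at most $\lambda$, we have $|\T_{\theta_k}(z_i)-x_i|\le\theta_k+|z_i-x_i|\le2\theta_k$. Therefore
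\[
\|\mb u^{(k+1)}-\mb x\|_1\le2\lambda\theta_k=qr_k+2\lambda\delta=r_{k+1}.\qedhere
\]
\end{proof}

The property of $\T_\theta$ used here is classical \cite{Don}. The result closest to Lemma~\ref{lem:one} is that of Wang et al.\ \cite[Theorem 3]{WZ}. They obtain the factor $2\lambda\max\{|1-\eta|,\eta\mu\}$ for a range of step sizes $\eta$, and our step size is its minimizer. Their threshold, however, is an order statistic of $\mb z$, which a network would have to compute. We fix the thresholds in advance, as in \cite{JJL,CLWY}, so that they can serve as biases.

Both \cite{JJL} and \cite{CLWY} take a unit step and carry the support of the iterates through an induction. The first needs the stronger condition $2\lambda\mu<1$. The second covers Assumption~\ref{as}, with weights that solve a linear program and thresholds defined as suprema over all admissible signals and noises. Lemma~\ref{lem:one} needs none of this. In exchange, $q$ can exceed the factor of \cite{CLWY}, which is at most $(2\lambda-1)\mu$.

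\section{Extracting deep sparse features with CNNs}

We now describe the networks, state the main theorem for ReLU, and extend it to other activation functions. The proofs are given in the Appendix.

\subsection{Multichannel convolutional networks}

We use the architecture of \cite{LFZ}. For a filter $\mb w\in\RR^s$ and a vector $\mb h\in\RR^n$, extended by zeros, the convolution with stride $t$ is
\[
(\mb w*_t\mb h)_i:=\sum_{k=1}^sw_kh_{(i-1)t+k},\qquad i=1,\dots,\lceil n/t\rceil.
\]

\begin{defn}\label{def:cnn}
A layer with kernel size $s$, stride $t$ and activation $\rho:\RR\to\RR$ maps channels $\mb h_1,\mb h_2,\dots$ of equal length to the channels
\[
\rho\Big(\sum_i\mb w_{\ell,i}*_t\mb h_i+b_\ell\mb 1\Big),\qquad\ell=1,2,\dots,
\]
where $\mb w_{\ell,i}\in\RR^s$, $b_\ell\in\RR$, and $\rho$ acts entrywise. A block is a sequence of layers that starts from one channel and omits the activation in its last layer. A $\rho$-activated CNN is a composition of blocks, in which output channels of length one are read as a single vector and passed to the next block.
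\end{defn}

The depth is the number of layers. The weights are all filter entries and biases, zeros included. As in \cite{LFZ}, the outputs of a CNN may be read at intermediate layers. The kernel size $s\ge2$ is fixed throughout.

\subsection{Exponential convergence of ReLU-activated CNNs}

\begin{thm}[Recovery of all layers]\label{thm:main}
Let $\{\mb D_j\in\RR^{d_{j-1}\times d_j}\}_{j=1}^J$ be column-normalized dictionaries that satisfy Assumption~\ref{as}. Let $B>0$, $\bm\varepsilon\in[0,\infty)^J$, and let $K\ge1$ be an integer. There is a ReLU-activated CNN with kernel size $s$,
\[
\text{depth }O\Big(K\log_s\prod_{j=1}^J(d_{j-1}+d_j)\Big)\quad\text{and}\quad O\Big(K\sum_{j=1}^J(d_{j-1}+d_j)^2\Big)\text{ weights,}
\]
that has the following property. For every $\mb y$ and every solution $\{\mb x_j\}_{j=1}^J$ of $DSC_{0,\bm\lambda}^{\bm\varepsilon}(\mb y,\{\mb D_j\})$ with $\|\mb x_J\|_\infty\le B$, its outputs $\{\tilde{\mb x}_j\}_{j=1}^J$ on the input $\mb y$ satisfy
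\begin{equation}\label{eq:main}
\|\tilde{\mb x}_j-\mb x_j\|_2\le C_1e^{-cK}+C_2\|\bm\varepsilon\|_\infty,\qquad j\in[J].
\end{equation}
Here $c=1-\max_jq_j>0$, $C_1=BC_2$, and $C_2$ depends only on $\bm\lambda$ and the numbers $\mu(\mb D_j)$. The constants in the $O$-terms depend only on $s$.
\end{thm}

One network serves all admissible observations. Like the network of \cite{LFZ}, it depends on the dictionaries and on $\bm\lambda$, $B$, $\bm\varepsilon$ and $K$.

Theorem~\ref{thm:main} contains the deepest-sparsity-first theorem \cite[Theorem 5]{LFZ}. That theorem asserts \eqref{eq:main} with constants depending on the dictionaries, $\bm\lambda$ and $B$. Its size bounds run up to $j=J+1$, where $d_{J+1}:=d_0$, and it has the additional hypothesis
\begin{equation}\label{eq:extra}
\lambda_J<\frac12\left(1+\frac1{\mu(\mb D_1\cdots\mb D_J)}\right).
\end{equation}
This hypothesis is a real restriction. For example, let $\mb e_i$ denote the standard unit vectors, and take $\bm\lambda=(1,1)$ and
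\[
\mb D_1=\left(\mb e_1,\mb e_2,\tfrac{\mb e_1+\mb e_2}{\sqrt2}\right)\in\RR^{2\times3},\qquad
\mb D_2=\left(\mb e_1,\mb e_2,\mb e_3,\tfrac{\mb e_1+\mb e_2}{\sqrt2}\right)\in\RR^{3\times4}.
\]
Both coherences equal $1/\sqrt2$, so Assumption~\ref{as} holds. But $\mb D_1\mb D_2$ has two equal columns, so \eqref{eq:extra} fails. Our $C_2$ can grow geometrically in $J$, and when \eqref{eq:extra} does hold one may prefer constants governed by products of the dictionaries. Remark~\ref{rem:deepest} derives that version from the same lemmas.

Theorem~\ref{thm:main} also contains the layer-by-layer theorem \cite[Theorem 6]{LFZ}, whose bound is
\[
C_1e^{-K/2}+C_2\|\bm\varepsilon\|_\infty\sum_{i=1}^je^{(2a^{J-i}-1/2)K}\qquad\text{for some }a>1.
\]
Replacing $K$ by $\lceil K/(2c)\rceil$ in \eqref{eq:main} gives this bound with $1$ in place of the sum. The size grows by a factor that depends on $c$, as it does in their proof.

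\subsection{General activation functions}

\begin{cor}[Activations near ReLU]\label{cor:act}
Let $\rho:\RR\to\RR$ satisfy $\beta:=\sup_a|\rho(a)-\sigma(a)|<\infty$. Then Theorem~\ref{thm:main} holds for $\rho$-activated CNNs of the same size, with $C_1+1$ in place of $C_1$.
\end{cor}

Every ReLU-type activation in the sense of \cite{LFZ} qualifies, since it is the identity on $[0,\infty)$ and is bounded on $(-\infty,0)$. We thus obtain \cite[Theorem 9]{LFZ} without its extra sparsity condition and without its extra error term. The weights may be large; neither statement restricts their magnitude.

\section{Conclusion}

The exponential rate of CNNs for deep sparse coding follows from two elementary facts. Damped soft thresholding contracts a bound on the $\ell_1$ error, and strided convolutions can move the entries of a vector into channels. The first fact tolerates noise, so it passes from one layer to any number of layers with no condition linking the dictionaries.

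\appendix

\section*{Appendix}
Appendix~\ref{app:relu} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:act} proves Corollary~\ref{cor:act}.

\section{Proofs for ReLU-activated CNNs}\label{app:relu}

We first realize one thresholding step as a block. That strided CNNs compute linear maps in logarithmic depth is due to \cite{FLZ}, where the filters come from the patches of the given matrix. For our size bound, a fixed rearrangement of the input is enough. It is known as polyphase decomposition, or space-to-depth. The use of \eqref{eq:soft}, and of the pair $(\mb u^{(k)},\mb y)$ as the state of the network, is as in \cite{LFZ}. For a vector $\bm\alpha$, we write $\T_{\bm\alpha}$ for the map that applies $\T_{\alpha_i}$ to the $i$-th entry.

\begin{lem}[One block per step]\label{lem:cnn}
Let $\mb M\in\RR^{p\times n}$, $\bm\alpha\in[0,\infty)^p$ and $N\ge\max\{n,p,2\}$. The map $\mb v\mapsto\T_{\bm\alpha}(\mb M\mb v)$ is computed on all of $\RR^n$ by a ReLU block with kernel size $s$, depth $\lceil\log_sN\rceil+1$ and at most $24sN^2$ weights.
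\end{lem}

\begin{proof}
Put $L:=\lceil\log_sN\rceil$, so that $s^{L-1}<N\le s^L$, and let all strides be $s$. We first build a block without biases in which each hidden channel has its own activation $\T_\theta$. Note that $\T_0$ is the identity.

The filters $\mb e_1,\dots,\mb e_s$ distribute the entries of a channel $\mb h$ over $s$ channels, because $(\mb e_k*_s\mb h)_i=h_{(i-1)s+k}$. In each of the first $L-1$ layers, do this to every channel, with activation $\T_0$. This leaves $s^{L-1}$ channels of length $\lceil n/s^{L-1}\rceil\le s$, in which each entry of $\mb v$ occupies one fixed position. A filter now covers a whole channel. Hence each channel of layer $L$ has length one and, before activation, can be any linear form in $\mb v$. Let the $i$-th be $(\mb M\mb v)_i$, activated by $\T_{\alpha_i}$, and let layer $L+1$ copy these $p$ channels. The number of filter entries is
\[
\sum_{\ell=1}^{L-1}s^{2\ell}+s^Lp+sp^2\le2N^2+2sN^2\le3sN^2.
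\]

Now replace each hidden channel $\T_\theta(\mb a)$ by the two channels $\sigma(\pm\mb a-\theta\mb 1)$, and let the next layer act on their difference. By \eqref{eq:soft}, the output is unchanged. The number of filter entries grows by a factor of at most four, and there are no more biases than filter entries.
\end{proof}

The next proof treats the error in one layer as noise for the following layer. This device was used for layered basis pursuit in \cite{PRE}, and for the stability of the model itself in \cite[Theorem 3]{LFZ}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Size of the features.} Define
\[
R_J:=\lambda_JB,\qquad R_{j-1}:=\sqrt{\lambda_{j-1}}\,(R_j+\varepsilon_j),\quad j=J,\dots,2.
\]
The columns of $\mb D_j$ are unit vectors, so $\|\mb x_{j-1}\|_2\le\|\mb x_j\|_1+\varepsilon_j$. For $j\ge2$, sparsity gives $\|\mb x_{j-1}\|_1\le\sqrt{\lambda_{j-1}}\,\|\mb x_{j-1}\|_2$. By downward induction, $\|\mb x_j\|_1\le R_j$ for all $j\in[J]$.

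\emph{The error.} Define
\[
E_0:=0,\qquad E_j:=q_j^KR_j+\frac{2\lambda_j}{1-q_j}(E_{j-1}+\varepsilon_j),\quad j\in[J].
\]
Put $\tilde{\mb x}_0:=\mb y$. Let $\tilde{\mb x}_j$ be the $K$-th iterate of \eqref{eq:iter} for the input $\tilde{\mb x}_{j-1}$ and the parameters
\[
(\mb D,\lambda,R,\delta)=(\mb D_j,\lambda_j,R_j,E_{j-1}+\varepsilon_j),
\]
none of which depends on $\mb y$. If $\|\tilde{\mb x}_{j-1}-\mb x_{j-1}\|_2\le E_{j-1}$, as is true for $j=1$, then $\|\tilde{\mb x}_{j-1}-\mb D_j\mb x_j\|_2\le E_{j-1}+\varepsilon_j$. Lemma~\ref{lem:one} then gives
\[
\|\tilde{\mb x}_j-\mb x_j\|_2\le\|\tilde{\mb x}_j-\mb x_j\|_1\le E_j.
\]
So this bound holds for all $j\in[J]$. By definition, $R_j\le C(B+\|\bm\varepsilon\|_\infty)$ with $C$ depending only on $\bm\lambda$. Since $q_j\le1-c\le e^{-c}$, we get $q_j^KR_j\le C(Be^{-cK}+\|\bm\varepsilon\|_\infty)$. The recursion for $E_j$ now yields $E_j\le C_2(Be^{-cK}+\|\bm\varepsilon\|_\infty)$, with $C_2$ depending only on $\bm\lambda$ and $q_1,\dots,q_J$. This is \eqref{eq:main}.

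\emph{The network.} A step of \eqref{eq:iter} can be written as
\[
\begin{pmatrix}\mb u^{(k+1)}\\ \mb y\end{pmatrix}
=\T_{\bm\alpha}\left(
\begin{pmatrix}\mb I-\eta\mb D^\top\mb D&\eta\mb D^\top\\ \mb 0&\mb I\end{pmatrix}
\begin{pmatrix}\mb u^{(k)}\\ \mb y\end{pmatrix}\right),
\qquad
\bm\alpha=\begin{pmatrix}\theta_k\mb 1\\ \mb 0\end{pmatrix}.
\]
In the first step, omit the input $\mb u^{(0)}=\mb 0$, and in the last step, omit the output $\mb y$. Then $\tilde{\mb x}_{j-1}\mapsto\tilde{\mb x}_j$ is a composition of $K$ blocks from Lemma~\ref{lem:cnn} with $N=d_{j-1}+d_j\ge2$. Composing over $j$ gives a CNN of depth $K\sum_j(\lceil\log_s(d_{j-1}+d_j)\rceil+1)$ with at most $24sK\sum_j(d_{j-1}+d_j)^2$ weights.
\end{proof}

\begin{remark}[Starting from the deepest layer]\label{rem:deepest}\normalfont
Suppose that \eqref{eq:extra} holds in place of Assumption~\ref{as}. Write $\mb D_1\cdots\mb D_J=\mb A\bm\Lambda$, where $\mb A$ is column-normalized and $\bm\Lambda$ is diagonal with positive diagonal entries. Then $\mu(\mb A)=\mu(\mb D_1\cdots\mb D_J)$, the vector $\bm\Lambda\mb x_J$ has at most $\lambda_J$ nonzero entries, and
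\[
\|\bm\Lambda\mb x_J\|_1\le\|\bm\Lambda\|_2\lambda_JB,\qquad
\|\mb y-\mb A\bm\Lambda\mb x_J\|_2\le\sum_{j=1}^J\|\mb D_1\cdots\mb D_{j-1}\|_2\,\varepsilon_j,
\]
where the empty product is $\mb I$. Apply Lemma~\ref{lem:one} to $\mb A$, with these two bounds as $R$ and $\delta$. Set $\tilde{\mb x}_J:=\bm\Lambda^{-1}\mb u^{(K)}$ and $\tilde{\mb x}_{j-1}:=\mb D_j\tilde{\mb x}_j$ for $j=J,\dots,2$. Since
\[
\|\tilde{\mb x}_{j-1}-\mb x_{j-1}\|_2\le\|\mb D_j\|_2\|\tilde{\mb x}_j-\mb x_j\|_2+\varepsilon_j,
\]
we obtain \eqref{eq:main} with constants depending on the dictionaries, $\bm\lambda$ and $B$. The network consists of $K+1$ blocks with $N=d_0+d_J$, and one block with $N=d_{j-1}+d_j$ for each $j\ge2$. This is the order of recovery used in \cite[Theorem 5]{LFZ}, and it meets the size bounds stated there.
\end{remark}

\section{From ReLU to general activation functions}\label{app:act}

We use a standard rescaling of the activation function; see, for example, Zhang et al.\ \cite{ZLZ}.

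\begin{proof}[Proof of Corollary~\ref{cor:act}]
For $\tau>0$, let $\rho_\tau(a):=\rho(\tau a)/\tau$. Since $\sigma$ is positively homogeneous and $1$-Lipschitz,
\[
|\rho_\tau(a)-\sigma(b)|\le\beta/\tau+|a-b|,\qquad a,b\in\RR.
\]
Replace $\sigma$ by $\rho_\tau$ in the network of Theorem~\ref{thm:main}. Affine maps are Lipschitz, so by induction over the layers each output moves by at most $A\beta/\tau$ in the $\ell_2$ norm. Here $A$ depends on the network, but not on $\tau$ or the input. Choose $\tau$ with $A\beta/\tau\le e^{-cK}$.

In each activated layer, absorb the factor $\tau$ into its filters and biases, and the factor $1/\tau$ into the filters of the next layer. That layer lies in the same block, because blocks end without an activation. The result is a $\rho$-activated CNN of the same size whose blocks have the same outputs as those of the $\rho_\tau$-network.
\end{proof}

\end{document}
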